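# The nearest neighbor graph on a closed manifold is asymptotically distribution-free exactly in dimensions one, two and three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Join each of $n$ i.i.d. points to its nearest neighbor, and retain only the resulting directed graph. Suppose that the points have a positive $C^2$ density on a smooth, compact, $m$-dimensional submanifold of Euclidean space without boundary. For $m\le 3$ we prove that the law of the entire graph depends asymptotically on $m$ alone: the laws produced by any two manifolds and densities are at total variation distance $O(n^{-c})$, for an absolute constant $c>0$. In these dimensions the graph identifies the intrinsic dimension and nothing else, and every procedure based on it can be calibrated by simulation on a sphere. For $m\ge4$ the conclusion fails on every such manifold. The proof shows that the law of the graph, as a function of the sampling intensity, approximately solves a universal linear differential equation in a convolution algebra.

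*AMS subject classifications:* primary 60D05, 62H99; secondary 62G20.

*Keywords:* Intrinsic dimension; Nearest neighbor graph; Distribution-free methods; Total variation distance; Stabilization.

## 1. Introduction

Graph theoretic methods estimate the intrinsic dimension $m$ of a data set from the combinatorial structure of a proximity graph. They are useful because this structure is insensitive to the sampling distribution. Brito, Quiroz and Yukich [3,4] exploit the insensitivity by simulating a statistic once, under a reference distribution in each dimension, and using the result for data on an unknown manifold. It is natural to ask how far this principle extends. Is it a property of a few averages, or can a whole proximity graph be distribution-free?

The available theory concerns averages. Schilling [16] and Henze [9] showed that the limiting frequencies of various neighbor relations do not depend on the density. Penrose and Yukich [15] proved laws of large numbers and central limit theorems for local statistics on manifolds. In [4] this theory is extended to reach and shared neighbor statistics, whose limiting means and variances depend only on $m$. The central limit theorems are centered at the exact expectation, which does depend on the unknown distribution. More recently, universal laws of large numbers have been obtained for scale invariant functionals by Bobrowski and Skraba [2] and applied to dimension estimation by Ong et al. [13]. Lerario and Mulas [12] study the limiting frequencies of component types in random geometric graphs on manifolds.

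Richer graphs retain much more than the dimension. The density can be recovered from the unweighted $k$-nearest neighbor graph when $k$ grows quickly enough [7,18]. Even at bounded average degree, the giant component of a random geometric graph determines the geometry of the manifold [5].

We settle the question for the nearest neighbor graph ($k=1$) of a sample with a positive $C^2$ density on a smooth compact manifold without boundary. If $m\le3$, no test based on the graph can asymptotically distinguish two such distributions of dimension $m$. If $m\ge4$, some pairs of densities on any given manifold can be distinguished.

The location of the threshold has a familiar explanation. A local average has bias of order $n^{-2/m}$ and fluctuations of order $n^{-1/2}$, as in nearest neighbor entropy estimation [1]. This comparison yields the negative result. It does not yield the positive one, which concerns all events at once. The number of component types present in the graph grows with $n$, their counts are dependent, and rare types admit no Gaussian approximation. A direct coupling is also inadequate, since for $m=3$ curvature can be expected to alter about $n^{1/3}$ edges.

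Section 2 introduces the graph and an algebraic description of its law. Section 3 states and proves the limit theorems, and ends with their consequences for dimension identification.

## 2. The nearest neighbor graph and its census

A *model of dimension $m$* is a pair $(\mathcal M,f)$. Here $\mathcal M$ is a $C^\infty$ compact $m$-dimensional submanifold of some $\mathbb R^d$, without boundary and not necessarily connected, and $f$ is a strictly positive $C^2$ probability density on $\mathcal M$. We write $\mu$ for the corresponding distribution.

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$. The graph $G_n(\mathcal M,f)$ has vertex set $\{1,\dots,n\}$ and an arc $i\to j$ when $X_j$ is the nearest neighbor of $X_i$ in the Euclidean distance of $\mathbb R^d$. Ties have exponentially small probability and are broken uniformly at random.

A *type* is an isomorphism class of finite, weakly connected directed graphs. Let $\Gamma$ be the free abelian group generated by the types. The *census* of a graph is the sum in $\Gamma$ of the types of its components. We denote by $N(\mathcal X)$ the census of the nearest neighbor graph of a finite set $\mathcal X$. Counting vertices defines a homomorphism $\gamma\mapsto|\gamma|$ from $\Gamma$ to $\mathbb Z$. Given its census, $G_n$ is uniformly distributed over the possible labelings. The total variation distance between two graph laws therefore equals that between the laws of their censuses.

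Let $\mathcal A=\ell^1(\Gamma)$, a commutative Banach algebra under convolution. We write its elements as $a=\sum_\gamma a_\gamma z^\gamma$, so that the law of a random census $N$ is $\mathbb E z^N$. Put
$$
\|a\|=\sum_\gamma|a_\gamma|,\qquad \|a\|_*=\sup_{k}\sum_{|\gamma|=k}|a_\gamma|,\qquad \|a\|_s=\|a\|+\sqrt s\,\|a\|_* .
$$
Then $\|ab\|_*\le\|a\|\,\|b\|_*$ and $\|ab\|_s\le\|a\|\,\|b\|_s$. The norm $\|\cdot\|_*$ will let us pass from Poisson samples to samples of fixed size.

Let $\mathcal P_s$ be a Poisson process with intensity measure $s\mu$, and set $P_s=\mathbb E z^{N(\mathcal P_s)}$. Differentiation of the Poisson series gives
$$
\frac{dP_s}{ds}=\int_{\mathcal M}\mathbb E z^{N(\mathcal P_s\cup\{x\})}\,d\mu(x)-P_s. \tag{1}
$$
We write $\mathcal H$ for a Poisson process of unit intensity on $\mathbb R^m$. The Mecke formula and its multivariate version [11, Chapter 4] are used throughout.

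## 3. Limit theory for the nearest neighbor graph

### 3.1. Statement of results

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If $(\mathcal M,f)$ and $(\mathcal M',f')$ are models of the same dimension $m\in\{1,2,3\}$, then*
$$
d_{TV}\big(G_n(\mathcal M,f),\,G_n(\mathcal M',f')\big)\le Cn^{-c},
$$
*where $C$ depends on the two models.*

**Remarks.** (i) The manifolds may have different topologies and lie in Euclidean spaces of different dimensions. (ii) We do not optimize $c$. (iii) The theorem makes no assertion about manifolds with boundary, about $k$-nearest neighbor graphs with $k\ge2$, or about the minimal spanning tree. In view of [5], one should not expect an analogue for graphs with a giant component.

**Theorem 2.** *Let $(\mathcal M,f)$ be a model of dimension $m\ge4$ and let $\theta<1$. There is a positive $C^\infty$ density $f'$ on $\mathcal M$ such that*
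$$
\liminf_{n\to\infty}d_{TV}\big(G_n(\mathcal M,f),\,G_n(\mathcal M,f')\big)\ge\theta .
$$
*If $m\ge5$, then $f'$ can be chosen so that the distance tends to $1$.*

### 3.2. A general result

We deduce Theorem 1 from the following statement. It says that adding a sample point acts on the law of the census, approximately, by convolution with a signed measure that does not depend on the model.

**Theorem 3.** *Let $m\le3$ and $\delta\in(0,1)$. There are elements $\xi_n\in\mathcal A$, depending only on $m,\delta,n$ and satisfying $\sup_n\|\xi_n\|<\infty$, such that for every model of dimension $m$ and all large $n$,*
$$
\Big\|\frac{dP_s}{ds}-(\xi_n-1)P_s\Big\|_s\le C(\log n)^C s^{-7/6},\qquad n^\delta\le s\le n .
$$
*The constant $C$ depends on the model and on $\delta$.*

Until the end of Section 3.3, $m\le3$, $n$ is large and $n^\delta\le s\le n$. The notation $A\lesssim B$ means $A\le C(\log n)^CB$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, and an event is negligible if its probability is. All estimates are uniform in $s$ and in the base point $x$ introduced below.

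**Lemma 1.** *Let $H\in\mathcal A$ and $\gamma\in\Gamma$ be random. Suppose that $|\gamma|=\Pi+K$, where $\Pi$ is Poisson with mean at least $s/4$ and is independent of $(H,K)$. Then $\|\mathbb E[Hz^\gamma]\|_s\le C\,\mathbb E\|H\|$.*

*Proof.* The part of $\mathbb E[Hz^\gamma]$ with vertex count $k$ has norm at most
$$
\mathbb E\sum_\beta|H_\beta|\,\mathbf 1\{\Pi=k-K-|\beta|\}.
$$
Every value of $\Pi$ has probability at most $Cs^{-1/2}$. □

A *descending chain* is a sequence of distinct points whose successive distances decrease. Directed paths in a nearest neighbor graph are descending chains, a fact used to control components in [6,10]. Consider a Poisson process with intensity bounded above and below, for which the distances from any given point have intensity at most $Ct^{m-1}dt$. In a cube, or a rescaled copy of $\mathcal M$, of volume $v\ge1$, the probability of finding an empty ball of radius $r\ge1$, or a descending chain of $j$ steps of length at most $2r$, is at most
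$$
Cv\Big(e^{-r^m/C}+\frac{(Cr^m)^j}{j!}\Big). \tag{2}
$$
The first term comes from a covering argument. The second comes from the Mecke formula and integration over the ordered step lengths.

**Lemma 2.** *There is $b\in(0,1/4]$ such that, for all large $s$, the types can be divided into "$s$-common" and "$s$-rare" ones as follows.*

*(a) For each $s$-common type $T$ there is a set $U\subset\mathbb R^m$, within distance $C\log s$ of the origin, such that $e^{2\operatorname{vol}(U)}\le s^{1/10}$ and, with probability at least $s^{-1/10}$, the nearest neighbor graph of $\mathcal H$ has a component of type $T$ inside $U$.*

*(b) The probability that a given unit cube contains a vertex of an $s$-rare component of this graph is at most $s^{-b}$.*

*Proof.* Tile $\mathbb R^m$ by closed cubes of a large side $L_0$, and put $r=L_0^{1/(4m)}$. Write $3Q$ and $5Q$ for the concentric dilates of a cube $Q$. Call $Q$ bad if $5Q$ contains an empty ball of radius $r$, or a descending chain of $\lfloor L_0/(8r)\rfloor$ steps of length at most $2r$. By (2), the probability of this tends to zero as $L_0\to\infty$.

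The *trace* of a component is the connected set of cubes that meet its edges, drawn as segments. We claim that if a trace has more than $5^m$ cubes, then each of its cubes $Q$ is bad. The component must leave $3Q$. If an edge longer than $2r$ meets $3Q$, then the empty ball having that edge as diameter contains a ball of radius $r$ inside $5Q$. Otherwise $5Q$ contains a simple path with at least $L_0/(2r)$ edges, each of length at most $2r$. Since out-degrees equal one, this path consists of at most two directed paths. The claim follows.

Fix a cube $Q_0$ containing the origin. At most $C^v$ connected sets of at most $v$ cubes contain $Q_0$, and badness has a bounded range of dependence. We may therefore fix $L_0$ so that, for large $v$, a trace through $Q_0$ with more than $v$ cubes exists with probability at most $e^{-v}$. By a Poisson tail bound, there is $K$ such that, with probability at least $1-e^{-v}$, none of these connected sets contains more than $Kv$ points.

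Nearest neighbor components are trees with one doubled edge, so there are at most $C^{Kv}$ relevant types. Take $v=\lfloor\beta\log s\rfloor$. Call $T$ common if, for the union $U$ of one of the connected sets above, a component of type $T$ lies in $U$ with probability at least $s^{-1/10}$. The probability that $Q_0$ contains a vertex of a rare component is at most $2e^{-v}+C_1^v s^{-1/10}$, with $C_1$ independent of $\beta$. Both assertions follow on taking $\beta$ small. □

Fix a multiple $p$ of four with $p\ge80/(b\delta)$, and put
$$
\varepsilon=s^{-1/m},\qquad L=(\log n)^{10},\qquad R=10L(p+1)^2 .
$$
Fix $x\in\mathcal M$ and write $\mathcal P=\mathcal P_s$. Multiply all lengths by $(sf(x))^{1/m}$, and let $d$ denote the rescaled ambient distance. Use orthogonal projection onto the tangent space at $x$ as a chart, with $x$ at the origin. We write $B(r)$ both for the centered ball of radius $r$ in this chart and for the corresponding part of $\mathcal M$.

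Near $x$ the manifold is a graph with slope $O(\varepsilon|y|)$ at $y$. Hence, on $B(6R)$, the intensity $\rho$ of $\mathcal P$ and the distance $d$ satisfy
$$
\log\rho(y)=\alpha\cdot y+O(\varepsilon^2R^2),\quad |\alpha|\le C\varepsilon,\qquad \big|d(u,v)-|u-v|\big|\le\eta:=C\varepsilon^2R^3. \tag{3}
$$
Define the *flattened distance* by $\tilde d(u,v)=|u-v|$ when $u,v\in B(2R)$, and by $\tilde d=d$ otherwise.

To *truncate* a nearest neighbor graph, first delete all edges longer than $L$, and then delete all edges of components of diameter greater than $L$. Vertices are never deleted. The truncated component of a vertex is determined by the points within distance $4L$ of it.

Apply (2) with $r=(\log n)^2$ and $j=\lceil(\log n)^7\rceil$. It shows that truncation has no effect outside a negligible event. This holds for both $d$ and $\tilde d$, and for both $\mathcal P$ and $\mathcal P\cup\{x\}$. Let $\tilde N$ and $\tilde N^+$ be the censuses of the truncated $\tilde d$-nearest neighbor graphs of $\mathcal P$ and $\mathcal P\cup\{x\}$.

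The next lemma extracts independent Bernoulli summands from the census. This device is standard in local limit theory; see Penrose and Peres [14] for its use in stochastic geometry.

**Lemma 3.** *If $r\le p$ and $T_1,\dots,T_r$ are $s$-common, then, for every configuration in $B(6R)$,*
$$
\Big\|\prod_{i=1}^r(z^{T_i}-1)\;\mathbb E\big[z^{\tilde N}\mid\mathcal P\cap B(6R)\big]\Big\|_s\lesssim s^{-r/4}.
$$
*Moreover, $\|(z^{T_1}-1)P_s\|_s\lesssim s^{-1/4}$.*

*Proof.* Choose at least $s/(\log n)^C$ disjoint balls in $\mathcal M\setminus B(6R)$, each of radius $L^2$ in its own rescaled chart, with total $\mu$-measure at most $1/2$. Divide them evenly into $r$ groups.

Consider a ball in group $i$, and place in its chart the set $U$ associated with $T_i$. Let $E$ be the event that the truncated graph has a component of type $T_i$ in $U$. This event depends only on the points in the ball. By the analogue of (3), these points can be coupled with $\mathcal H$ with failure probability $\lesssim\varepsilon$. The change of distance alters a nearest neighbor with probability $\lesssim\varepsilon^2$. Since $\varepsilon\le s^{-1/3}$, we get $\mathbb P(E)\ge s^{-1/10}/2$.

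Let $\nu$ be the law of the points in the ball, and let $\nu_1$ be its restriction to $E$. Let $\nu_0$ be the image of $\nu_1$ under deletion of one such component. The Mecke formula gives
$$
\nu_0\le\frac{(2\operatorname{vol}U)^{|T_i|}}{|T_i|!}\,\nu\le s^{1/10}\nu .
$$
Thus $\nu\ge s^{-1/10}(\nu_0+\nu_1)/2$. We can therefore sample $\nu$ so that, with probability at least $s^{-1/5}/2$, a fair coin decides whether a specified component of type $T_i$ is present. Deleting a whole component changes no other edge of the truncated graph. The coin thus changes the census by exactly $T_i$.

Let $K_i$ be the number of coins in group $i$. Outside a negligible event, all $K_i\ge s^{1/2}$. Averaging over the coins produces the factor $\prod_i((1+z^{T_i})/2)^{K_i}$, and
$$
\big\|(z^T-1)\big((1+z^T)/2\big)^K\big\|\le 2K^{-1/2}.
$$
Apply Lemma 1, with $\Pi$ the number of points outside $B(6R)$ and the chosen balls. This proves the first assertion. The same argument with $d$ in place of $\tilde d$ proves the second. □

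For $r\in\{R,2R\}$, let $\mathbb E_r$ denote expectation when the intensity $\rho$ is replaced by $1$ on $B(r)$ and is left unchanged elsewhere. Put
$$
S=\sum_{y\in\mathcal P\cap B(R)}\alpha\cdot y .
$$
The following proof uses an expansion for weakly dependent variables of the kind introduced for characteristic functions by Tikhomirov [17] and Heinrich [8]. We apply it in $\mathcal A$ to a sequence of concentric shells.

**Lemma 4.** *There is $\xi_n\in\mathcal A$, depending only on $m,p,L$ and of norm bounded in terms of $p$, such that*
$$
\big\|\mathbb E_Rz^{\tilde N^+}-\xi_n\mathbb E_Rz^{\tilde N}\big\|
+\big\|\mathbb E_{2R}[Sz^{\tilde N}]\big\|
+\big\|\mathbb E_{2R}[Sz^{\tilde N^+}]\big\|\lesssim n^{-10}.
$$

*Proof.* Let $N_j$ count those components contributing to $\tilde N$ whose vertex nearest to the origin has norm in $[10Lj,10L(j+1))$. Put
$$
N_{\ge j}=\tilde N-N_0-\dots-N_{j-1},\qquad Y_j=z^{N_j}-1 .
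$$
Adding $x$ changes only $N_0$, to $N_0^+$ say. Let $\mathcal F_j$ be generated by the points in $B(10L(j+1)+4L)$. Then $N_0^+,N_0,\dots,N_j$ are $\mathcal F_j$-measurable, while $N_{\ge j+2}$ is independent of $\mathcal F_j$.

Work under $\mathbb E_r$ and write $Q_j=\mathbb E_rz^{N_{\ge j}}$. Let $V$ be an $\mathcal F_i$-measurable element of $\mathcal A$ with $\mathbb E_r\|V\|^2\lesssim1$. Suppose that $\mathcal F_{i+p}$ involves only points of $B(r)$. Substituting $z^{N_j}=1+Y_j$ successively for $j=i+1,\dots,i+p$ gives
$$
\mathbb E_r[Vz^{N_{\ge i+1}}]=\sum_{l=0}^{p-1}\mathbb E_r[VY_{i+1}\cdots Y_{i+l}]\,Q_{i+l+2}
+\mathbb E_r[VY_{i+1}\cdots Y_{i+p}\,z^{N_{\ge i+p+1}}]. \tag{4}
$$

We bound the last term. Call a shell good if all its components are $s$-common. By Lemma 2, a shell fails to be good with probability $\lesssim s^{-b}$. Alternate shells are independent. The probability that fewer than $p/4$ of the $p$ shells are good is therefore $\lesssim s^{-bp/4}$. By Cauchy–Schwarz and $\|Y_j\|\le2$, this event contributes $\lesssim s^{-bp/8}$.

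For a good shell, telescoping writes $Y_j$ as a sum of terms $z^\gamma(z^T-1)$ with $T$ common, one for each component. Every fixed moment of the number of terms is $\lesssim1$. Condition on the points in $B(6R)$, expand $p/4$ good shells in this way, and apply Lemma 3. The contribution is $\lesssim s^{-p/16}$. Altogether, the last term of (4) has norm $\lesssim s^{-bp/8}\le n^{-10}$. Below, $\approx$ denotes equality up to an error of norm $\lesssim n^{-10}$.

First take $r=2R$, $i=(p+1)^2$ and $V=Sz^{N_0+\dots+N_i}$. The reflection $y\mapsto-y$ preserves the law of the points in $B(2R)$ and the censuses $N_0,\dots,N_{i+p}$. It changes the sign of $S$. Every coefficient in the sum in (4) thus vanishes, and $\mathbb E_{2R}[Sz^{\tilde N}]\approx0$. The same argument applies with $N_0^+$ in place of $N_0$.

Now take $r=R$. Call an element of $\mathcal A$ *universal* if it depends only on $m,p,L$. The coefficients $a_{i,l}=\mathbb E_R[Y_i\cdots Y_{i+l}]$ are universal as long as their shells are determined inside $B(R)$, because they can then be computed from $\mathcal H$. Apply (4) with $V=Y_i$, for which the left side is $Q_i-Q_{i+1}$. Summing over $i<j$ gives
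$$
Q_j\approx Q_0-\sum_{i<j}\sum_{l<p}a_{i,l}\,Q_{i+l+2}. \tag{5}
$$

Start with $j\le p+1$ and apply (5) repeatedly, $p$ times in all. Each application raises the largest index by at most $p$, so all shells used are determined inside $B(R)$. We obtain $u_jQ_0$, where $u_j$ is universal and has bounded norm, plus a bounded number of further terms. Each further term is a product of $p$ coefficients $a_{i,l}$ and one $Q_{j'}$.

Represent the $p$ coefficients in such a product by independent copies of $\mathcal H$. Each copy supplies a factor $Y_i$ whose shell fails to be good with probability $\lesssim s^{-b}$. The argument used for the last term of (4) shows that the product is $\approx0$. Hence $Q_j\approx u_jQ_0$.

Finally, (4) with $i=0$ and $V=z^{N_0^+}$ gives $\mathbb E_Rz^{\tilde N^+}\approx\xi_nQ_0$, where
$$
\xi_n=\sum_{l<p}\mathbb E_R[z^{N_0^+}Y_1\cdots Y_l]\,u_{l+2}.
$$
This element is universal and has bounded norm. □

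It remains to undo the flattening of the distance. Flattening changes the graph with probability $\lesssim\eta$, a bound that is insufficient for $m=2,3$. We show that the change is much harder to detect once the positions of the points are hidden.

Let $\mathcal X$ be $\mathcal P$ or $\mathcal P\cup\{x\}$. Label the Poisson points in $B(3R)$ in random order, and give $x$ its own label if it is present. Let $W$ record:

- the number of labeled points;
- the positions of the points in $B(6R)\setminus B(3R)$;
- for each point of $\mathcal X\cap B(4R)$, the identity of its $d$-nearest neighbor in $\mathcal X\cap B(6R)$.

Points of $B(3R)$ are identified by their labels only. Define $\tilde W$ in the same way using $\tilde d$, and put
$$
A=\{W\ne\tilde W\},\qquad q(W)=\mathbb P(A\mid W),\qquad \tilde q(\tilde W)=\mathbb P(A\mid\tilde W).
$$

**Lemma 5.** *We have $\mathbb E\,q(W)^2+\mathbb E\,\tilde q(\tilde W)^2\lesssim s^{-4/3}$.*

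*Proof.* The *gap* of a point is the difference between its Euclidean chart distances to its second and first nearest neighbors in $\mathcal X\cap B(6R)$. On $A$, some $u\in B(2R)$ has gap at most $2\eta$. Thus $\mathbb P(A)\lesssim\eta$. For $m=1$ we have $\eta\lesssim s^{-2}$, which proves the lemma. Assume now that $m\in\{2,3\}$.

*Two small gaps.* We first show that, for $\eta\le\sigma\le1$,
$$
\mathbb P(\text{distinct points }u,v\in B(4R)\text{ have gaps at most }2\eta\text{ and }2\sigma)\lesssim\eta\sigma. \tag{6}
$$
By the Mecke formula it suffices to bound the volume of the configurations satisfying
$$
\big||u-y|-|u-y'|\big|\le2\eta,\qquad \big||v-w|-|v-w'|\big|\le2\sigma .
$$
The triples $(u,y,y')$ and $(v,w,w')$ may overlap. By translation invariance, fixing one of the points at the origin does not affect the estimate. There are three cases.

1. One of $y,y',w,w'$ does not belong to the other triple. Integrate it first, over a spherical shell, and then integrate a neighbor in the other triple. The volume is $\lesssim\eta\sigma$.

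2. We have $\{y,y'\}=\{w,w'\}$. If $|y-y'|=t$, then $u$ and $v$ lie in slabs of widths $\lesssim\eta/t$ and $\lesssim\sigma/t$. Since $m\ge2$, the volume is
$$
\lesssim\int_0^{12R}\min(1,\eta/t)\min(1,\sigma/t)\,t^{m-1}dt\lesssim\eta\sigma .
$$

3. Both triples consist of $u$, $v$ and one further point. If $|u-v|\ge C\sigma$, that point lies in two shells, of widths $4\eta$ and $4\sigma$, which cross at an angle near $\pi/3$. If $|u-v|<C\sigma$, then $v$ ranges over a volume $O(\sigma)$ and the third point over a volume $\lesssim\eta$.

This proves (6).

*Decomposition of $A$.* Discard the negligible event that $B(6R)$ has more than $R^{m+1}$ points, or that a point of $B(2R)$ has no neighbor within distance $L$. On the rest of $A$, select $u$ as above and consider the smallest gap among the other points of $B(4R)$.

Let $\sigma$ range over the powers of two in $[50\eta,1]$. Let $A_\sigma$ be the event that this smallest gap lies in $[\sigma,2\sigma)$, or in $[1,\infty)$ when $\sigma=1$. Let $A_0$ be the remainder of $A$, including the discarded part. Then
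$$
\mathbb P(A_\sigma)\lesssim\eta\sigma,\qquad \mathbb P(A_0)\lesssim\eta^2. \tag{7}
$$

*Moving one point.* We claim that, for every measurable set $D$ of records,
$$
\mathbb P(A_\sigma,\ W\in D)\lesssim(\eta/\sigma)\,\mathbb P(W\in D). \tag{8}
$$
Let $w$ be the $d$-nearest neighbor of $u$, and let $w'$ be the point other than $u,w$ that is closest to $u$ in the chart. Then $\big||u-w|-|u-w'|\big|\le2\eta$. Condition on the number of labeled points and fix the labels of $u,w,w'$. There are $\lesssim1$ choices of these labels.

Let $t\in[\sigma/12,\sigma/6]$. If $w'$ is a Poisson point, move it radially away from $u$ by $t$. If $w'=x$, move $w$ radially toward $u$ by $t$. The gap of $w$ is at least $\sigma$ and at most $2|u-w|+2\eta$. Thus $|u-w|\ge\sigma/3$, and an inward move at most halves the radius.

The moved point stays in $B(3R)$. Since $t>4\eta$, the point $w$ remains the $d$-nearest neighbor of $u$. Every other point of $B(4R)$ keeps its nearest neighbor, since $\sigma-2t>2\eta$. Hence $W$ is unchanged.

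In polar coordinates about $u$, the move reduces the density of the configuration by at most a constant factor. Given all the other points, the original radius of the moved point lies in an interval of length $4\eta$. Each final configuration therefore arises from a set of values of $t$ of length at most $4\eta$. Integration over $t$ proves (8).

By (7) and (8),
$$
\mathbb E\big[\mathbb P(A_\sigma\mid W)^2\big]\lesssim(\eta/\sigma)\,\mathbb P(A_\sigma)\lesssim\eta^2 .
$$
The same bound holds for $A_0$, and there are $O(\log n)$ values of $\sigma$. It follows that $\mathbb Eq(W)^2\lesssim\eta^2\lesssim s^{-4/3}$. The only property of $d$ used in (8) was (3), so the argument also applies to $\tilde W$. □

Let $\pi$ and $\tilde\pi$ be the laws of $W$ and $\tilde W$, and set $D_0=\{q\le1/2,\ \tilde q\le1/2\}$. The measures $(1-q)\pi$ and $(1-\tilde q)\tilde\pi$ coincide, since each is the law of the record restricted to $A^c$. Lemma 5 and Markov's inequality therefore give
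$$
\tfrac12\pi\le\tilde\pi\le2\pi\ \text{ on }D_0,\qquad \pi(D_0^c)+\tilde\pi(D_0^c)\lesssim s^{-4/3}. \tag{9}
$$

**Proof of Theorem 3.** The likelihood ratio corresponding to $\mathbb E_r$ is
$$
\Lambda_r=\exp\Big(\int_{B(r)}(\rho-1)\,dy-\sum_{y\in\mathcal P\cap B(r)}\log\rho(y)\Big).
$$
Put $\varphi=\Lambda_R+S\Lambda_{2R}$. Then $\mathbb E\varphi=1$, because $\mathbb E_{2R}S=0$. By Lemma 4,
$$
\big\|\mathbb E[\varphi z^{\tilde N^+}]-\xi_n\mathbb E[\varphi z^{\tilde N}]\big\|_s\lesssim n^{-9}. \tag{10}
$$

Suppose that $B(2R)$ contains at most $R^{m+1}$ points. Then (3) gives $|\Lambda_R-1+S|\lesssim\varepsilon^2$ and $|S|+|\Lambda_{2R}-1|\lesssim\varepsilon$. The first order terms cancel, leaving
$$
|\varphi-1|\lesssim\varepsilon^2\le s^{-2/3}. \tag{11}
$$
Redefine $\varphi$ to be $1$ when there are more points. Poisson tail bounds under $\mathbb E$, $\mathbb E_R$ and $\mathbb E_{2R}$ show that this change is negligible in $L^1$. Thus (10) remains valid, (11) always holds, and $\mathbb E\varphi-1$ is negligible.

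Let $\mathcal X$ be $\mathcal P$ or $\mathcal P\cup\{x\}$, and write $\tilde N(\mathcal X)$ for $\tilde N$ or $\tilde N^+$ accordingly. We claim that
$$
\mathbb E[\varphi z^{\tilde N(\mathcal X)}]=\mathbb Ez^{N(\mathcal X)}+\mathbb E[h_x(\mathcal P)z^{N(\mathcal X)}]+e_x, \tag{12}
$$
where $h_x$ is a uniformly bounded real function of $\mathcal P\cap B(6R)$ and
$$
\mathbb Eh_x^2+|\mathbb Eh_x|+\|e_x\|_s\lesssim s^{-4/3}. \tag{13}
$$

Let $\mathcal O$ be the configuration outside $B(6R)$. It is independent of $(\varphi,W,\tilde W)$. From $(W,\mathcal O)$ form a graph in which the points of $B(4R)$ have their recorded neighbors, while every other point chooses its nearest neighbor outside $B(3R)$. Denote its census by $F(W,\mathcal O)$. Outside a negligible event,
$$
N(\mathcal X)=F(W,\mathcal O),\qquad \tilde N(\mathcal X)=F(\tilde W,\mathcal O).
$$
Up to a negligible error, $\mathbb E[\varphi(z^{\tilde N(\mathcal X)}-z^{N(\mathcal X)})]$ therefore equals $\int\mathbb Ez^{F(w,\mathcal O)}\,d\lambda(w)$, where
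$$
\lambda(D)=\mathbb E\big[\varphi\,(\mathbf 1\{\tilde W\in D\}-\mathbf 1\{W\in D\})\big].
$$
This signed measure has total mass zero and satisfies $|\lambda|\le2(q\pi+\tilde q\tilde\pi)$.

By (9) and Lemma 1, the integral over $D_0^c$ has $\|\cdot\|_s$-norm $\lesssim s^{-4/3}$. The restriction of $\lambda$ to $D_0$ has the form $h\pi$, with $|h|\le(2q+4\tilde q)\mathbf 1_{D_0}$. Lemma 5 and (9) give
$$
\mathbb Eh(W)^2\lesssim s^{-4/3},\qquad |\mathbb Eh(W)|=|\lambda(D_0^c)|\lesssim s^{-4/3}.
$$
Take $h_x=\varphi-1+h(W)$, averaged over the random labels. Together with (11), this proves (12) and (13). The charts and the Radon–Nikodym derivatives can be chosen measurably in $x$.

We now integrate (12) over $x$. Partition $\mathcal M$ into finitely many Borel sets $\mathcal M_i$, each having a neighborhood of its closure with $\mu$-measure at most $1/2$. The middle term of (12), integrated over $\mathcal M_i$, equals $\mathbb E[Z_iz^{N(\mathcal P)}]$. In the two cases $\mathcal X=\mathcal P$ and $\mathcal X=\mathcal P\cup\{x\}$ we have, respectively,
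$$
Z_i=\int_{\mathcal M_i}h_x(\mathcal P)\,d\mu(x),\qquad
Z_i=\frac1s\sum_{x\in\mathcal P\cap\mathcal M_i}h_x(\mathcal P\setminus\{x\}).
$$
The second formula follows from the Mecke formula.

Call $x$ and $y$ close if their balls $B(6R)$ intersect. For each $x$, the close points have $\mu$-measure $\lesssim1/s$. In the expansion of $\mathbb EZ_i^2$, pairs that are not close contribute $\lesssim s^{-8/3}$, by independence and (13). In the first case, close pairs contribute $\lesssim s^{-7/3}$ by Cauchy–Schwarz.

In the second case the diagonal contributes $\lesssim s^{-7/3}$. For close pairs, use
$$
2|h_x(\mathcal P\cup\{y\})h_y(\mathcal P\cup\{x\})|\le h_x(\mathcal P\cup\{y\})^2+h_y(\mathcal P\cup\{x\})^2
$$
and
$$
\int_{y\text{ close to }x}\mathbb Eh_x(\mathcal P\cup\{y\})^2d\mu(y)
=\frac1s\,\mathbb E\big[h_x(\mathcal P)^2\,\#\{y\in\mathcal P\text{ close to }x\}\big]\lesssim s^{-7/3}.
$$
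The last bound uses the boundedness of $h_x$ and a Poisson tail estimate. In both cases, $\mathbb E|Z_i|\lesssim s^{-7/6}$.

The variable $Z_i$ is independent of the points outside the chosen neighborhood of $\mathcal M_i$. Lemma 1 and (13) now give, in both cases,
$$
\Big\|\int\big(\mathbb E[\varphi z^{\tilde N(\mathcal X)}]-\mathbb Ez^{N(\mathcal X)}\big)\,d\mu(x)\Big\|_s\lesssim s^{-7/6}.
$$
Combine these two estimates with (10), (1) and the bound on $\|\xi_n\|$. This proves Theorem 3. □

### 3.3. Proof of Theorem 1

Take $\delta=b/2$ and $s_0=n^\delta$. Primes refer to the second model. We transfer intensity gradually from one model to the other. For $s_0\le s\le n$, put
$$
t=n+s_0-s,\qquad \Phi(s)=P_sP'_t .
$$
Let $E_s=dP_s/ds-(\xi_n-1)P_s$, and define $E'_t$ likewise. Since $\xi_n$ is the same for both models, its contributions cancel:
$$
\frac{d\Phi}{ds}=E_sP'_t-P_sE'_t .
$$
We have $\|P'_t\|=1$, $\|P'_t\|_*\le Ct^{-1/2}$ and $\max(s,t)\ge n/2$. Consequently
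$$
\|E_sP'_t\|_*\le\min\big(\|E_s\|_*,\,Ct^{-1/2}\|E_s\|\big)\le Cn^{-1/2}\|E_s\|_s .
$$
The other term is treated in the same way. By Theorem 3,
$$
\|P_nP'_{s_0}-P_{s_0}P'_n\|_*\lesssim n^{-1/2}\int_{s_0}^ns^{-7/6}ds\lesssim n^{-1/2-\delta/6}. \tag{14}
$$

Next we remove the factors of intensity $s_0$. Work in the second model at that intensity, and consider the component of an added point $x$. Outside a negligible event, its type can be read from $W$. By (9), the probability that it is $n$-rare is at most twice the corresponding probability for $\tilde W$, plus a term $\lesssim s_0^{-4/3}$.

Outside a negligible event we also have $\Lambda_{2R}\ge1/2$. At the cost of another factor two, we may thus replace the local process by $\mathcal H$. By Lemma 2(b) and the Mecke formula, the component of the origin in $\mathcal H\cup\{0\}$ is $n$-rare with probability $\lesssim n^{-b}$. One more application of the Mecke formula gives
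$$
\mathbb P(\mathcal P'_{s_0}\text{ has an $n$-rare component})\lesssim s_0\big(n^{-b}+s_0^{-4/3}\big)\lesssim n^{-\delta/3}.
$$

If there is no such component, then $z^{N(\mathcal P'_{s_0})}-1$ is a sum of at most $\#\mathcal P'_{s_0}$ terms $z^\gamma(z^T-1)$, with $T$ an $n$-common type. Apply Lemma 3 at intensity $n$, and use $\|P_n\|_n\le C$ on the exceptional event. We obtain
$$
\|P_n(P'_{s_0}-1)\|_n\lesssim s_0n^{-1/4}+n^{-\delta/3}\lesssim n^{-\delta/3}.
$$
The same holds with the models exchanged. Together with (14), this yields
$$
\|P_n-P'_n\|_*\lesssim n^{-1/2-\delta/6}.
$$

The restriction of $P_n$ to $\{|\gamma|=n\}$ is the law of the census of $G_n(\mathcal M,f)$ multiplied by $e^{-n}n^n/n!$. This factor is the same for both models and is of order $n^{-1/2}$. Theorem 1 follows with $c=\delta/7$, taking the smallest value over $m=1,2,3$. □

### 3.4. Proof of Theorem 2

Let $J_n$ be the number of sample points belonging to a pair in which each point is the unique nearest neighbor of the other. Apart from an exponentially unlikely tie, $J_n$ is a function of $G_n$. A point of $\mathbb R^d$ is a nearest neighbor of a bounded number of other points. Replacing one observation therefore changes $J_n$ by a bounded amount, and the Efron–Stein inequality gives
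$$
\operatorname{Var}J_n\le C_dn. \tag{15}
$$

Let $U_{xy}$ be the union of the closed balls of radius $|x-y|$ centered at $x$ and $y$. Then
$$
\frac{\mathbb EJ_n}{n}=(n-1)\iint(1-\mu(U_{xy}))^{n-2}d\mu(x)d\mu(y)
=n\iint e^{-n\mu(U_{xy})}d\mu(x)d\mu(y)+O(n^{-1}). \tag{16}
$$

Let $e$ be a unit vector in $\mathbb R^m$, and let $U_e$ be the union of the unit balls centered at $0$ and $e$. Its volume is $u=(2-\kappa_m)\omega_m$, where $\omega_m$ is the volume of the unit ball and $\kappa_m\omega_m$ is that of the intersection. Its centroid is $e/2$. Let $\tau>0$ be the mean squared distance from this centroid to a uniform point of $U_e$.

Use the tangent projection chart at $x$, now without rescaling, and write $y=re$. Replacing ambient balls and manifold volume by their flat counterparts introduces relative errors $O(r^2)$. As $r\to0$, the constants in these errors depend only on $\mathcal M$. Put
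$$
v=nf(x)ur^m,\qquad g=\nabla\log f(x),\qquad D=\Delta f(x)/f(x).
$$
In the flat calculation, the linear term of $f(re)/f(x)$ is $r\,g\cdot e$, and that of $\mu(U_{xy})/(f(x)ur^m)$ is $r\,g\cdot e/2$. Averaged over $e$, their quadratic terms are $r^2D/(2m)$ and $r^2(\tau+\frac14)D/(2m)$, respectively. The average over $e$ of $f(re)e^{-n\mu(U_{xy})}/f(x)$ is therefore
$$
e^{-v}\Big\{1+\frac{r^2}{m}\Big[\frac D2-\frac v2|g|^2-\frac v2\Big(\tau+\frac14\Big)D+\frac{v^2}{8}|g|^2\Big]+o(r^2)\Big\}.
$$
This expansion can be integrated in $v$, since $\mu(U_{xy})$ is bounded below by a constant multiple of $|x-y|^m$.

Set $a=2/m$, so that $r^2=(v/(nf(x)u))^a$. The integrals of $v^ae^{-v}$, $v^{a+1}e^{-v}$ and $v^{a+2}e^{-v}$ are in the proportions $1:(1+a):(1+a)(2+a)$. Integration by parts on $\mathcal M$ gives
$$
\int f^{1-a}D=aI(f),\qquad I(f):=\int f^{1-a}|\nabla\log f|^2 .
$$
The bracket thus contributes a positive multiple of
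$$
\Big[\frac a2-\frac{1+a}2-\frac{a(1+a)}2\Big(\tau+\frac14\Big)+\frac{(1+a)(2+a)}8\Big]I(f)
=-\Big[\frac{1-a}4+\frac{a(1+a)\tau}2\Big]I(f).
$$

The geometric errors contribute at most $C_{\mathcal M}n^{-a}\int f^{1-a}$, and $\int f^{1-a}\le\operatorname{vol}(\mathcal M)^a$ by Hölder's inequality. For $m\ge4$ we conclude that there are constants $b_m>0$ and $C_{\mathcal M}$, independent of $f$, such that
$$
\limsup_{n\to\infty}\Big|n^{2/m}\Big(\frac{\mathbb EJ_n}{n}-\frac1{2-\kappa_m}\Big)+b_mI(f)\Big|\le C_{\mathcal M}. \tag{17}
$$

A rapidly oscillating smooth perturbation of the uniform density makes $I(f')$ as large as we wish. Given $K$, we may therefore choose $f'$ so that the expectations of $J_n$ under $f$ and $f'$ eventually differ by at least $Kn^{1-2/m}$. Compare $J_n$ with the midpoint of these expectations. By (15) and Chebyshev's inequality,
$$
d_{TV}\big(G_n(\mathcal M,f),G_n(\mathcal M,f')\big)\ge1-8C_dK^{-2}n^{4/m-1}-o(1).
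$$
Both assertions follow. □

### 3.5. Calibration of a dimension identification procedure

Let $G_n^{(m)}$ be the nearest neighbor graph of $n$ uniform points on the sphere $S^m$. Part (i) of the next result is classical [9,15,16] and is included for comparison with the other two parts.

**Theorem 4.** *(i) The dimension of a model can be estimated consistently from $G_n$.*

*(ii) Fix a model of dimension $m\le3$. For every procedure $\psi_n$ based on the graph, possibly randomized, the laws of $\psi_n(G_n(\mathcal M,f))$ and $\psi_n(G_n^{(m)})$ are within $Cn^{-c}$ in total variation. The constant $C$ does not depend on the procedure.*

*(iii) Let $m\le3$. A parameter with values in a metric space that can be estimated consistently from $G_n$ in every model of dimension $m$ has the same value in all these models.*

*Proof.* The leading term of (16) is computed as above in every dimension. With (15), it gives $J_n/n\to1/(2-\kappa_m)$ in probability. If $Y$ is uniform in the unit ball of $\mathbb R^m$, then $\kappa_m=\mathbb P(Y_1^2>1/4)$. The variable $Y_1^2$ has the Beta distribution with parameters $1/2$ and $(m+1)/2$, so $\kappa_m$ is strictly decreasing. Choosing the dimension whose limit is closest to the observed fraction of points in mutual pairs proves (i).

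Part (ii) follows from Theorem 1, since applying a randomized function cannot increase total variation distance.

For (iii), suppose that the parameter has different values in two models of dimension $m$. A consistent estimator eventually falls into disjoint neighborhoods of these values with probabilities tending to one. The total variation distance between the two graph laws then tends to one, which contradicts Theorem 1. □

**Remarks.** For $m\le3$, part (iii) rules out consistent estimation of the number of connected components of $\mathcal M$, of the genus of a surface, and of whether $f$ is uniform. Part (ii) justifies the calibration principle of [4] for all functions of the nearest neighbor graph simultaneously, provided that the reference sample is drawn on a sphere and has the same size as the data. This includes the joint law of the reach and shared neighbor statistics of [4] with $k=1$. By Theorem 2, no reference distribution has this property in any dimension $m\ge4$.
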